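\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{mathrsfs}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}[1]{\mathscr{R}(#1)}
\newcommand{\N}[1]{\mathscr{N}(#1)}
\newcommand{\mof}{\mathscr{F}}
\newcommand{\oD}{\mathcal D}
\newcommand{\oH}{\mathcal H}
\newcommand{\WW}{\mathbb W}
\newcommand{\YY}{\mathbb Y}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\M}{\mathsf M}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\dd}{\mathrm d}
\newcommand{\dv}{\operatorname{div}}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\begin{center}
\textbf{MINIMAX OBSERVATION OF PERIODIC WAVES ON CLOSED MANIFOLDS:\\
ONE SENSOR GIVES FINITE ERROR AFTER A SUITABLE\\
BRIEF MODULATION OF THE SPEED}
\end{center}
\begin{center}
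Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.}
A time-periodic solution of finite energy of a wave equation $\oD u=f$ is to be
estimated from $y=\oH u+\eta$. The equation has smooth coefficients and is posed
on a closed manifold of dimension at least two. The input $f$ is bounded in
$L_2$, and the noise $\eta$ has zero mean and bounded second moment. For velocity
sensors and integral sensors we give a condition on rays which is necessary and
sufficient for the space $\mof$ of functionals with finite minimax error to have
finite codimension. On a flat torus, for instance, finitely many integral sensors
never achieve this. The main result is that on \emph{every} such Riemannian
manifold, and for every period, the obstruction can be removed by lowering the
wave speed in a suitable pattern during an arbitrarily short part of each period.
Then $\dim\N\oD<\infty$ and $\mof=(\N\oD\cap\N\oH)^\perp$ for every bounded
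$\oH$, as for ordinary differential equations. One scalar sensor with a periodic
weight estimates the whole state with finite guaranteed error in the energy norm.
The same holds for the Dirichlet problem in a box. The modulation is short but in
general not weak. On round spheres with period $2\pi$ an arbitrarily weak one
suffices.

\section*{Problem statement}

Let $X$ be a compact connected manifold without boundary, of dimension $d\ge2$,
with a smooth positive density $\dd x$. Let $\omega>0$ and
$Q=(\RR/\omega\ZZ)\times X$. The state $u\in\WW:=H^1(Q;\RR^n)$ solves the
periodic boundary value problem (BVP)
\begin{equation}\label{eq:kr}
\oD u:=u_{tt}-\dv(a\,\dd_xu)+R_1u_t+R_0u=f,\qquad u(t+\omega,x)=u(t,x).
\end{equation}
Here $a=(a^{ij})$ is a positive definite symmetric tensor, $R_0,R_1$ are real
$n\times n$ matrices, and all three are smooth on $Q$. On the domain
$\{u\in\WW:\oD u\in L_2(Q)\}$ the operator $\oD$ is closed and densely defined.
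We observe
\begin{equation}\label{eq:y}
y=\oH u+\eta,
\end{equation}
where $\oH$ is a bounded operator from $\WW$ into a separable Hilbert space
$\YY$. With $\M$ denoting expectation, the prior information is
\begin{equation}\label{eq:G}
\|f\|_{L_2(Q)}\le1,\qquad \M\eta=0,\qquad \M\|\eta\|^2\le1 .
\end{equation}
Existence of the periodic state is part of this information. We do not assume
that every $f$ produces one. A functional $(\ell,u)_\WW$, $\ell\in\WW$, is
estimated by $(v,y)$, $v\in\YY$, with guaranteed error
\[
\sigma(\ell,v):=\sup\M\,[(\ell,u)-(v,y)]^2,
\]
the supremum being taken over all $u$ and $\eta$ subject to
\eqref{eq:kr}--\eqref{eq:G}.

\begin{dfn}
The number $\hat\sigma(\ell):=\inf_v\sigma(\ell,v)$ is the \emph{minimax error},
and a minimizer $\hat v$ is a \emph{minimax estimate}. We put
$\mof:=\{\ell\in\WW:\hat\sigma(\ell)<\infty\}$.
\end{dfn}

For periodic ordinary differential equations, Zhuk, Demidenko and Nakonechniy
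\cite{ZDN} describe $\mof$ by finitely many orthogonality conditions: what is
lost is exactly the space of free periodic solutions that the sensor does not
see. We ask when the same is true for waves, and whether it can always be
arranged.

The answer to the first question is given in terms of rays. Put
$\lambda(t,x,\xi)=(a^{ij}\xi_i\xi_j)^{1/2}$. The \emph{ray} of a nonzero covector
$\rho$ is the solution $(x(t),\xi(t))=\varphi_t\rho$ of
$\dot x=\lambda_\xi$, $\dot\xi=-\lambda_x$ that equals $\rho$ at $t=0$. The maps
$\varphi_t$ are homogeneous, so they act on the compact manifold
$S^*X=(T^*X\setminus0)/\RR_+$. Write $\varphi=\varphi_\omega$. Each ray carries
the ordinary system
\begin{equation}\label{eq:ray}
\dot z=\tfrac12\Bigl(\frac{\lambda_t}{\lambda}(t,\varphi_t\rho)
-R_1(t,x(t))\Bigr)z,\qquad z(t)\in\mathbb C^n .
\end{equation}
Since $\dd\lambda/\dd t=\lambda_t$ along rays,
\begin{equation}\label{eq:action}
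\frac{\dd}{\dd t}\,\frac{|z|^2}{\lambda}
=-\frac{\operatorname{Re}(R_1z,z)}{\lambda}.
\end{equation}
Thus for $R_1=0$ the energy $|z|^2$ is proportional to the frequency $\lambda$.

Open families of closed rays need separate treatment. Let $P_q\subset S^*X$ be
the interior of the set of fixed points of $\varphi^q$, let
$P=\bigcup_{q\ge1}P_q$, and for $\rho\in P$ let $q(\rho)$ be the least $q$ with
$\rho\in P_q$. Put $\Lambda(t)=(1-\dv a\,\dd_x)^{1/2}$, and let $V(t)$ be the
unitary propagator of the scalar equation $\dot w=-i\Lambda(t)w$. It is a Fourier
integral operator associated with $\varphi_t$. The map $\varphi^q$ preserves
$\xi\,\dd x$, so it is the identity on the cone over $P_q$. Hence $V(q\omega)$ is
microlocally pseudodifferential over $P_q$. Its principal symbol $\kappa_q$ has
modulus one. This is the Maslov factor, cf.\ \cite{DG}.

Consider observations of the form
\begin{equation}\label{eq:H}
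\oH u=(Hu_t,\;Ku),
\end{equation}
where $H$ is a smooth real $m\times n$ matrix on $Q$, $Hu_t$ is measured in
$L_2(Q)$, and $K$ is bounded on $\WW$ and compact on the domain of $\oD$ with the
graph norm. For example, $K$ may consist of finitely many \emph{integral sensors}
$t\mapsto\int_X(h,u)\,\dd x$ or $t\mapsto\int_X(h,u_t)\,\dd x$, with
$h\in C^\infty(Q;\RR^n)$ and values in $L_2(0,\omega)$. Indeed, these map the
domain boundedly into $H^1(0,\omega)$. Call a solution of \eqref{eq:ray}
\emph{invisible} if $H(t,x(t))z(t)=0$ for all $t\in\RR$.

\begin{thm}\label{t:1}
Let $\oH$ have the form \eqref{eq:H}. Then $\mof$ has finite codimension in $\WW$
if and only if both of the following hold:
\begin{itemize}
\item[\rm(a)] for $\rho\notin P$, system \eqref{eq:ray} has no nonzero invisible
solution that is bounded on $\RR$;
\item[\rm(b)] for $\rho\in P$ and $q=q(\rho)$, it has no nonzero invisible
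solution with $\kappa_q(\rho)z(q\omega)=z(0)$.
\end{itemize}
In that case $\mof=(\N\oD\cap\N\oH)^\perp$.
\end{thm}

As an illustration take $n=1$ and $\oD=\partial_t^2-\Delta_g$ for a fixed metric
$g$. The rays are geodesics and $z$ is constant. Suppose that closed geodesics
fill no open subset of $S^*X$, as on a flat torus or in negative curvature. Then
$P=\varnothing$, and $\mof$ has finite codimension exactly when every unit speed
geodesic satisfies $H(t,x(t))\ne0$ for some $t$. In particular, \emph{with
finitely many integral sensors alone, $\mof$ has infinite codimension for every
period.}

On round spheres with $\omega=2\pi$ we have $P_1=S^*X$. On $S^3$ the eigenvalues
of $\Lambda$ are $l+1$, so $\kappa_1=1$ and the conclusion is the same. On $S^2$
they are $l+\frac12+o(1)$, so $\kappa_1=-1$ and the codimension is finite even
for $H=0$. This agrees with the inequality $|k^2-l(l+1)|\ge\max(k,l)$ for
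integers $k,l\ge0$.

Condition (a) leaves a second possibility: a ray need not be seen if its
frequency is unbounded. Our main theorem realizes this for all rays at once, on
any closed manifold, by changing only the scalar speed.

\begin{thm}\label{t:2}
Let $g$ be any smooth Riemannian metric on $X$, with volume $\dd x$, and let
$0<\varepsilon<\omega$. There is $c\in C^\infty(Q)$ with
\[
0<c\le1,\qquad c(t,x)=1\quad\text{for }\ \varepsilon\le t\le\omega,
\]
such that the following holds for
$\oD u=u_{tt}-\dv(c^2\nabla_gu)+R_0u$, for all $n$ and $R_0$, and for every
bounded $\oH$:
\[
\dim\N\oD<\infty,\qquad \mof=(\N\oD\cap\N\oH)^\perp .
\]
If $\ell\in\mof$, the periodic BVP
\begin{equation}\label{eq:pz}
\oD p=\zeta,\qquad \oD^*\zeta=\ell-\oH^*\oH p
\end{equation}
is solvable, $\hat v=\oH p$ is the unique minimax estimate, and
$\hat\sigma(\ell)=(\ell,p)\le C\|\ell\|^2$ with $C$ independent of $\ell$. If
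$\ell\notin\mof$, every measurable estimate, linear or not, has infinite
guaranteed error.

These conclusions persist for \eqref{eq:kr} whenever $a$ is sufficiently
$C^2$-close to $c^2g^{-1}$ and $R_1$ is sufficiently small in the uniform norm.
\end{thm}

\begin{col}\label{c:1}
In the setting of Theorem~\ref{t:2}, let $\hat u$ minimize
$\|\oD u\|^2+\|y-\oH u\|^2$ over the elements of $\mof$ in the domain of $\oD$.
Then $(\hat v,y)=(\ell,\hat u)$ for all $\ell\in\mof$, and
$\sup\M\|\hat u-\Pi u\|_\WW^2<\infty$, where $\Pi$ is the orthogonal projection
onto $\mof$.
\end{col}

\begin{col}\label{c:2}
For each $\oD$ in Theorem~\ref{t:2} there is $h\in C^\infty(Q;\RR^n)$, supported
at each instant in a ball of radius $\varepsilon$, such that the single scalar
observation
\[
y(t)=\int_X(h(t,x),u(t,x))\,\dd x+\eta(t),\qquad 0\le t\le\omega,
\]
gives $\mof=\WW$ and $\sup\M\|\hat u-u\|^2_\WW<\infty$.
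\end{col}

\begin{col}\label{c:3}
Replace $X$ by a rectangular box in $\RR^d$, and $\WW$ by the time-periodic $H^1$
functions vanishing on its boundary. There is a speed $c$ as in
Theorem~\ref{t:2} for which $\oD u=u_{tt}-\dv(c^2\nabla u)$ satisfies the
conclusions of the first paragraph of that theorem and of
Corollaries~\ref{c:1} and~\ref{c:2}.
\end{col}

For $\oH=0$, Theorem~\ref{t:2} says that the formally adjoint periodic equation
has a solution in $L_2(Q)$ for every right-hand side in $H^{-1}(Q)$ that
annihilates the finite-dimensional space $\N\oD$. In this sense the modulation
removes the small denominators.

\medskip
\textbf{Example 1.} On the unit sphere $S^d\subset\RR^{d+1}$ let $\omega=2\pi$
and
\[
c(t,x)=1+\varepsilon x_1\cos t,\qquad 0<\varepsilon<1 .
\]
Put $\alpha=x_1|\xi|$ and $\beta=-\langle\nabla x_1,\xi\rangle$. Since
$\nabla^2x_1=-x_1g$ and $|\nabla x_1|^2=1-x_1^2$, along rays we have
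$\dot\alpha=-\beta$ and $\dot\beta=\alpha+\varepsilon|\xi|\cos t$. So
$\gamma=\beta\cos t-\alpha\sin t$ satisfies
\[
\dot\gamma=\varepsilon|\xi|\cos^2t,\qquad|\gamma|\le|\xi| .
\]
Thus $\gamma$ is strictly increasing and
$\dot\gamma\ge\varepsilon|\gamma|\cos^2t$. Hence $|\gamma|$, and with it $|\xi|$,
grows exponentially in at least one time direction. By \eqref{eq:action} and
Lemma~\ref{l:unb} below, the conclusions about $\N\oD$, $\mof$ and the estimates
in Theorem~\ref{t:2} and Corollaries~\ref{c:1} and~\ref{c:2} hold for this $c$.
On $S^3$, therefore, one integral sensor suffices for every
$\varepsilon\in(0,1)$, while no finite number suffices for $\varepsilon=0$.

\medskip
We close the statements by comparing them with known results. The duality in
Lemma~\ref{l:dual}, and representations such as \eqref{eq:pz} under a closed
range hypothesis, come from \cite{ZDN,Z}. See \cite{NP,NZ} for later work on
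periodic ordinary systems and Neumann problems. For periodic waves the closed
range hypothesis is the whole difficulty.

For the Cauchy problem, observability in the energy norm is governed by the
geometric control condition \cite{BLR}, also for moving sensors \cite{LLTT}, and
for coupled waves by ordinary systems along rays \cite{CLW}. There every ray has
to be seen. Periodic hyperbolic problems in one space dimension are Fredholm
under nonresonance conditions \cite{KR}. Weak damping gives periodic solvability
with a loss of derivatives \cite{GMW}.

Theorem~\ref{t:1} combines established methods: defect measures \cite{Ge}, the
study of the essential spectrum through rays \cite{KT}, and Ma\~n\'e's bounded
orbit argument \cite{Ma,CL}. That escape of all rays to infinite frequency forces
a finite-dimensional kernel is known for operators of degree zero \cite{CdV}. In
that paper escape is assumed, or derived from a Morse--Smale condition on a
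surface. Lorentzian surfaces, which correspond to $d=1$, are studied in
\cite{CB}. Exponential amplification of \emph{some} waves by a periodic medium is
also known \cite{CR}. The nearest existence result that we know in higher
dimensions is the $C^0$-approximation of hypersurfaces in contact manifolds by
convex ones \cite{HH}. The hypersurfaces obtained there need not be
characteristic sets of wave operators, and we do not use that result. The new
point here is the construction, on an arbitrary closed manifold, of a scalar
speed for which \emph{every} ray escapes.

We give no lower bound for $\min c$ and no upper bound for $C$. We do not know
whether $c$ can be taken uniformly close to $1$ on every manifold, and we do not
treat curved boundaries.

\section*{Duality}

Put $Tu=(\oD u,\oH u)$. This is a closed operator with
$T^*(\zeta,v)=\oD^*\zeta+\oH^*v$. A sequence $u_k$ is \emph{singular} for $T$ if
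$\|u_k\|_\WW=1$, $u_k\rightharpoonup0$ and $Tu_k\to0$. The next lemma holds for
any closed densely defined $\oD$ and bounded $\oH$.

\begin{lem}\label{l:dual}
We have $\mof=\R{T^*}$. For $\ell\notin\mof$ all measurable estimates have
infinite guaranteed error. The codimension of $\mof$ is finite if and only if $T$
has no singular sequence. In that case $\dim\N T<\infty$, $\mof=\N T^\perp$, and
the assertions of Theorem~\ref{t:2} on $\ell\in\mof$ and those of
Corollary~\ref{c:1} hold.
\end{lem}

\begin{proof}
Since $\M\eta=0$,
\[
\sigma(\ell,v)=\sup_{\|\oD u\|\le1}(\ell-\oH^*v,u)^2+\|v\|^2 .
\]
By the Riesz theorem the supremum is finite exactly when
$\ell-\oH^*v=\oD^*\zeta$ for some $\zeta$, and then it is the least such
$\|\zeta\|^2$. So $\mof=\R{T^*}$, and $\hat\sigma(\ell)$ is the least squared
norm of a solution of $T^*(\zeta,v)=\ell$.

If $\ell\notin\R{T^*}$, then $(\ell,u)$ is unbounded on $\{\|Tu\|\le1\}$. For $u$
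in this set consider the states $su$, $s=\pm1$, and the observation
$y=s'\sqrt2\,\oH u$, where the sign $s'$ equals $s$ with probability
$(1+2^{-1/2})/2$. Given $s$, the noise has mean zero and second moment
$\|\oH u\|^2\le1$. For uniformly distributed $s$ we have $\M(s|s')=s'/\sqrt2$.
So any estimate has average error at least $(\ell,u)^2/2$, which is arbitrarily
large.

A range of finite codimension of a closed operator is closed. By the closed range
theorem, $\R{T^*}$ therefore has finite codimension if and only if $\R T$ is
closed and $\dim\N T<\infty$. By the Weyl criterion this means that $T$ has no
singular sequence. In that case $\R{T^*}=\N T^\perp$ and the pseudoinverse $T^+$
is bounded. The least solution of $T^*(\zeta,v)=\ell$ is unique, has norm at most
$\|T^+\|\|\ell\|$, and lies in $\R T$. Writing it as $Tp$ gives \eqref{eq:pz},
$\hat v=\oH p$ and $\hat\sigma(\ell)=\|Tp\|^2=(\ell,p)$.

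Finally, $\hat u=T^+(0,y)$. Hence $(\ell,\hat u)=(Tp,T\hat u)=(\oH p,y)$ and
$\hat u-\Pi u=T^+(-f,\eta)$, so that $\M\|\hat u-\Pi u\|^2\le2\|T^+\|^2$.
\end{proof}

\section*{Proof of Theorem~\ref{t:1}}

We use well-posedness and uniqueness for the hyperbolic Cauchy problem in Sobolev
spaces, and the following standard facts \cite{Ho,Ta,Ge}. Let $\mathfrak A$ be
the norm closure of the classical pseudodifferential operators of order $0$ on
$L_2(X;\mathbb C^n)$.
\begin{itemize}
\item The principal symbol extends to a $*$-homomorphism from $\mathfrak A$ to
the continuous matrix functions on $S^*X$. Its kernel consists of the compact
operators.
\item (Egorov's theorem.) If $B\in\mathfrak A$ has symbol $b$, then
$V(t)^*BV(t)$ is a norm continuous family in $\mathfrak A$ with symbol
$b\circ\varphi_t$.
\item (Defect measures.) If $\|v_k\|=1$ and $v_k\rightharpoonup0$, then along a
subsequence $(Bv_k,v_k)\to\int\operatorname{tr}(b\Gamma)\,\dd\mu$ for all
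$B\in\mathfrak A$. Here $\mu$ is a probability measure on $S^*X$, and
$\Gamma(\rho)\ge0$ is a matrix of trace one.
\item (Wave packets.) For any $\rho\in S^*X$ and $z_0\in\mathbb C^n$ there are
$e_k\rightharpoonup0$ with $(Be_k,e_k)\to(b(\rho)z_0,z_0)$ for all
$B\in\mathfrak A$.
\end{itemize}
By Lemma~\ref{l:dual} we must show that $T$ has no singular sequence exactly when
(a) and (b) hold. We may drop $K$, because $u_k\rightharpoonup0$ and
$\oD u_k\to0$ imply $Ku_k\to0$. We may use complex functions, because the
coefficients are real.

\emph{Step 1: reduction to Cauchy data.}
Put $w_\pm=u_t\mp i\Lambda u$. The $L_2(X)$ norm of $w=(w_+,w_-)$ is equivalent
to the $H^1\times L_2$ norm of $(u,u_t)$. Let $\mathcal U(t)$ propagate $w$ for
\emph{free waves}, that is, solutions of the homogeneous equation on
$\RR\times X$. We claim that $T$ has a singular sequence if and only if there are
unit data $w^0_k\rightharpoonup0$ whose free waves $\tilde u_k$ satisfy
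\begin{equation}\label{eq:data}
(\mathcal U(\omega)-I)w^0_k\to0,\qquad
\int_0^\omega\|H\partial_t\tilde u_k\|^2\dt\to0 .
\end{equation}

If $u$ is in the domain of $\oD$, a cutoff in time and uniqueness for the Cauchy
problem show that $w\in C(\RR;L_2)$ and that Duhamel's formula holds. For a
singular sequence, therefore, $w_k(t)-\mathcal U(t)w_k(0)\to0$ uniformly on
$[0,\omega]$. The map $w^0\mapsto\mathcal U(\cdot)w^0$ into
$L_2((0,\omega)\times X)$ is bounded and bounded below. So the data $w_k(0)$ tend
weakly to zero, their norms stay away from zero, and after normalization they
satisfy \eqref{eq:data}.

Conversely, assume \eqref{eq:data}. Take $\chi\in C_0^\infty(\RR)$ with
$\sum_j\chi(t+j\omega)=1$ and define the periodic function
\[
u_k(t)=\sum_j\chi(t+j\omega)\tilde u_k(t+j\omega)
=\tilde u_k(t)+\sum_j\chi(t+j\omega)\,[\tilde u_k(t+j\omega)-\tilde u_k(t)] .
\]
On $[0,\omega]$ the sum is finite. Each bracket is a free wave with data
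$(\mathcal U(\omega)^j-I)w_k^0\to0$. Hence $\oD u_k\to0$, and
$u_k-\tilde u_k\to0$ in $H^1((0,\omega)\times X)$. After normalization $u_k$ is
singular.

\emph{Step 2: separation of the half-waves.}
Let $O_{-1}$ denote any smooth family of pseudodifferential operators of order
$-1$. From $u_t=\frac12(w_++w_-)$ and $u=\frac i2\Lambda^{-1}(w_+-w_-)$ we find
for free waves
\[
\dot w_\pm=(\mp i\Lambda+A)w_\pm+A_1w_\mp+O_{-1}w,
\]
where $A=\frac12(\dot\Lambda\Lambda^{-1}-R_1)$ and
$A_1=-\frac12(\dot\Lambda\Lambda^{-1}+R_1)$. Since $\Lambda$ is scalar, the
functions $w_\pm\pm\frac i2\Lambda^{-1}A_1w_\mp$ satisfy the same equations
without the term containing $A_1$. Let $U_\pm(t)$ be the propagators of
$\mp i\Lambda+A$. By Duhamel's formula,
$\mathcal U(t)-\operatorname{diag}(U_+(t),U_-(t))$ is bounded from $L_2$ to
$H^1$, uniformly on $[0,\omega]$. Also, with a prime denoting the transpose of a
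matrix,
\[
\frac{\dd}{\dd t}\Bigl(U_-^*\,\tfrac i2\Lambda^{-1}H'H\,U_+\Bigr)
=U_-^*(H'H+O_{-1})U_+ ,
\]
so $\int_0^\omega U_-^*H'HU_+\dt$ is compact. Thus \eqref{eq:data} splits into
separate conditions on the two components. These are complex conjugates of each
other, because $\Lambda$ and $A$ are real operators. Writing $U=U_+$, we conclude
that $T$ has a singular sequence if and only if there are $v_k$ with
\begin{equation}\label{eq:half}
\|v_k\|=1,\quad v_k\rightharpoonup0,\quad(U(\omega)-I)v_k\to0,\quad
(Wv_k,v_k)\to0,
\end{equation}
where $W=\int_0^\omega U^*H'HU\dt$.

\emph{Step 3: symbols.}
Let $Z(t,\rho)$ be the fundamental matrix of \eqref{eq:ray}, with $Z(0,\rho)=I$.
The operator $Y=V^*U$ solves $\dot Y=(V^*AV)Y$. By Egorov's theorem and Picard
iteration, $Y(t)\in\mathfrak A$ with symbol $Z(t,\cdot)$. So for
$B\in\mathfrak A$,
\begin{equation}\label{eq:eg}
U(t)^*BU(t)\in\mathfrak A\quad\text{has symbol}\quad
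Z(t,\rho)'\,b(\varphi_t\rho)\,Z(t,\rho).
\end{equation}
Now let $B$ be scalar, of order $0$, and microsupported in $P_q$. Then
$b\circ\varphi^q=b$, so $B$ commutes with $U(q\omega)$ up to a compact operator,
and
\begin{equation}\label{eq:mas}
(U(q\omega)-I)B\in\mathfrak A\quad\text{has symbol}\quad
b\,\bigl(\kappa_qZ(q\omega,\cdot)-I\bigr).
\end{equation}

\emph{Step 4: sufficiency.}
Assume (a) and (b). We first show that for $\rho\notin P$ every nonzero invisible
solution satisfies
\begin{equation}\label{eq:grow}
|z(j\omega)|+|z(-j\omega)|\to\infty\qquad(j\to\infty).
\end{equation}
The pairs $(\rho,z(0))$ with $\rho\notin P$, $|z(0)|=1$ and $z$ invisible form a
compact set. By (a) there is thus one $J$ such that
$\max_{|i|\le J}|z(i\omega)|\ge2|z(0)|$ for all these solutions. The set $P$ is
$\varphi$-invariant, so this inequality applies to the shifts of $z$ by multiples
of $\omega$. Hence $m_j=\max_{|i|\le j}|z(i\omega)|$ satisfies $m_{j+J}\ge2m_j$.
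In particular $m_j\to\infty$, and $m_{j+J}$ is attained at some
$j<|i|\le j+J$. It follows that
$m_{j+J}\le\mathrm{const}\,(|z(j\omega)|+|z(-j\omega)|)$, which gives
\eqref{eq:grow}.

Suppose that $v_k$ satisfies \eqref{eq:half} and has defect measure
$\Gamma\,\dd\mu$. Since $U(t+j\omega)=U(t)U(\omega)^j$, for each $j\in\ZZ$ we
have
\[
U(j\omega)v_k-v_k\to0,\qquad
\int_{j\omega}^{(j+1)\omega}\|HU(t)v_k\|^2\dt\to0 .
\]
By the second relation and \eqref{eq:eg}, for $\mu$-almost every $\rho$ the range
of $\Gamma(\rho)$ consists of initial values of invisible solutions. By the first
relation and \eqref{eq:mas}, $(\kappa_qZ(q\omega,\cdot)-I)\Gamma=0$ almost
everywhere on $P_q$. So (b) gives $\mu(P)=0$. Finally, $\|U(\pm j\omega)v_k\|\to1$
yields, in the Hilbert--Schmidt norm,
\[
\int\bigl(\|Z(j\omega,\rho)\Gamma^{1/2}\|^2
+\|Z(-j\omega,\rho)\Gamma^{1/2}\|^2\bigr)\dd\mu=2 .
\]
By \eqref{eq:grow} the integrand tends to infinity almost everywhere as
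$j\to\infty$. This contradicts Fatou's lemma.

\emph{Step 5: necessity.}
Suppose that (a) or (b) fails at $\rho$, for a solution $z$ with $z(0)=z_0$,
$|z_0|=1$. Let $e_k$ be a wave packet with vector $z_0$ at a nearby point
$\tilde\rho$, whose ray has base curve $\tilde x(t)$. Put
$\tilde z(t)=Z(t,\tilde\rho)z_0$ and consider a finite sum
\[
v_k=\sum_j\alpha_jU(j\omega)e_k,\qquad\alpha_0=1,\quad0\le\alpha_j\le1 .
\]
By \eqref{eq:eg}, the sequences $U(j\omega)e_k$ and $WU(j\omega)e_k$ have defect
measures carried by $\varphi^j\tilde\rho$. Sequences with defect measures at
different points are asymptotically orthogonal. So if the points
$\varphi^j\tilde\rho$ with $\alpha_j\ne0$ are distinct, then $\lim\|v_k\|\ge1$
and
\[
\lim_k(Wv_k,v_k)=\sum_j\alpha_j^2\int_{j\omega}^{(j+1)\omega}
|H(t,\tilde x(t))\tilde z(t)|^2\dt .
\]
The right side tends to zero as $\tilde\rho\to\rho$.

If (a) fails, take $\alpha_j=\max(0,1-|j|/J)$. Since $\rho\notin P$, there are
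points $\tilde\rho$ arbitrarily near $\rho$ that are not fixed by
$\varphi^{(2J)!}$. For these, the points $\varphi^j\tilde\rho$, $|j|\le J$, are
distinct, and
\[
\lim_k\|(U(\omega)-I)v_k\|^2=\sum_j(\alpha_{j-1}-\alpha_j)^2|\tilde z(j\omega)|^2 .
\]
As $\tilde\rho\to\rho$ this has a limit not exceeding $2J^{-1}\sup|z|^2$, and $J$
is arbitrary.

If (b) fails, let $q=q(\rho)$ and take $\alpha_j=1$ for $0\le j<q$ and
$\alpha_j=0$ otherwise. On $P_q$ the map $\varphi$ has finite order, so it is an
isometry of an averaged metric. An isometry that fixes an open set pointwise
fixes every component meeting that set. By minimality of $q$, the fixed points of
$\varphi^j$, $0<j<q$, are therefore nowhere dense near $\rho$. So there are
$\tilde\rho$ of exact period $q$ arbitrarily near $\rho$. By \eqref{eq:mas},
\[
\|(U(\omega)-I)v_k\|=\|(U(q\omega)-I)e_k\|
\to|\kappa_q(\tilde\rho)\tilde z(q\omega)-z_0|,
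\]
and this tends to zero as $\tilde\rho\to\rho$.

In both cases a diagonal choice and normalization give \eqref{eq:half}. \qed

\begin{lem}\label{l:unb}
If on no ray system \eqref{eq:ray} has a nonzero solution bounded on $\RR$, then
$\dim\N\oD<\infty$, and $T$ has no singular sequence for any bounded $\oH$.
\end{lem}

\begin{proof}
For $\rho\in P_q$ system \eqref{eq:ray} is $q\omega$-periodic, so a solution as
in (b) is bounded. Hence (a) and (b) hold with $\oH=0$, and $\oD$ has no singular
sequence. A singular sequence for $T$ would be one for $\oD$.
\end{proof}

\section*{Proof of Theorem~\ref{t:2}}

Norms and covariant derivatives now refer to $g$. Let $G^t$ be the Hamiltonian
flow of $|\xi|$, that is, the geodesic flow. We shall construct $c$ so that the
period map of $\lambda=c|\xi|$ satisfies
\begin{equation}\label{eq:gain}
\max\bigl(|\varphi\rho|,|\varphi^{-1}\rho|\bigr)\ge4|\rho|
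\qquad\text{for all }\rho\in T^*X\setminus0 .
\end{equation}
The idea is to stop the medium outside a family of small balls. A ray inside a
ball runs into its boundary, where its frequency becomes large. A bounded number
of such stages treats all rays except those near a conormal set. The free motion
in the rest of the period then moves this set off itself.

\emph{The balls.}
Take $\delta>0$ so small that for every centre, with $r$ the distance to it, the
function $\vartheta=r^2/2$ is smooth and satisfies $\nabla^2\vartheta\ge g/2$ on
$\{r\le3\delta\}$. We need a finite family of open balls such that:
\begin{itemize}
\item[(B1)] they cover $X$ and have radii less than $2\delta$;
\item[(B2)] they are divided into $N$ classes, with $N$ independent of $\delta$,
and balls of one class have disjoint closures;
\item[(B3)] at each point, the conormals of the boundary spheres through that
point are linearly independent.
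\end{itemize}
Take as centres a maximal $\delta$-separated set, and radii in $(\delta,2\delta)$.
This gives (B1). By comparison of volumes, the number of centres within $4\delta$
of a given one is bounded independently of $\delta$. Greedy colouring then gives
(B2). Let $r_i$ be the distances to the centres. By the theorems of Sard and
Fubini, for almost every choice of radii and every index set $I$, the radii with
$i\in I$ form a regular value of $(r_i)_{i\in I}$ on
$\bigcap_{i\in I}\{\delta<r_i<2\delta\}$. This is (B3).

Fix $\delta$ with $18N\delta<\varepsilon$. Let $\Omega_j$ be the union of the
balls of class $j$, and $\nu_j(x)$ its outward unit conormal at
$x\in\partial\Omega_j$. Put
\[
E_j(x)=\operatorname{span}\{\nu_i(x):i\ge j,\ x\in\partial\Omega_i\},\qquad
L=\{(x,\xi):0\ne\xi\in E_1(x)\},
\]
the empty span being $\{0\}$. By (B3), $L$ is the union of the conormal bundles,
without zero sections, of the finitely many closed submanifolds
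$\bigcap_{i\in I}\partial\Omega_i$.

\begin{lem}\label{l:sard}
For almost every $\tau\in(0,\omega)$ we have $G^\tau L\cap L=\varnothing$.
\end{lem}

\begin{proof}
A point of the intersection gives a geodesic of length $\tau$ that is orthogonal
at its ends to two of these submanifolds, $\Sigma_0$ and $\Sigma_1$. Take an
integer $l$ such that $\omega/l$ is less than the injectivity radius. The
function $l\sum_{i=1}^l\operatorname{dist}(x_{i-1},x_i)^2$ is smooth on the open
subset of $\Sigma_0\times X^{l-1}\times\Sigma_1$ where consecutive distances are
less than that radius. Dividing the geodesic into $l$ equal parts gives a
critical point with value $\tau^2$. Sard's theorem finishes the proof.
\end{proof}

Fix $s\in[17\delta,18\delta]$ such that $\tau=\omega-Ns$ has this property.

\emph{One stage.}
Let $F$ be smooth, with $F=0$ on $(-\infty,0]$, $F'>0$ on $(0,1)$, and $F=1$ on
$[1,\infty)$. Define $c_{j,k}=F(k(\bar r-r))$ in each ball of class $j$, where
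$\bar r$ is its radius and $r$ the distance to its centre. Put $c_{j,k}=0$
outside $\Omega_j$. For large $k$ this function is smooth. Let $\Psi_{j,k}$ be
the time-$s$ map of the Hamiltonian $c_{j,k}(x)|\xi|$.

\begin{lem}\label{l:stage}
Let $\rho_k\to(x,\xi_0)$, $\xi_0\ne0$, along a sequence of indices $k\to\infty$.
If $x\in\partial\Omega_j$, assume $\xi_0\notin\RR\nu_j(x)$. Put
$\tilde\rho_k=\Psi_{j,k}\rho_k$. Then along a subsequence one of the following
holds.
\begin{itemize}
\item[\rm(A)] $|\tilde\rho_k|\to\infty$, and
$\tilde\rho_k/|\tilde\rho_k|\to(\tilde x,\pm\nu_j(\tilde x))$ for some
$\tilde x\in\partial\Omega_j$.
\item[\rm(B)] $x\notin\Omega_j$ and $\tilde\rho_k\to(x,\tilde\xi)$, where
$\tilde\xi-\xi_0\in\RR\nu_j(x)$ if $x\in\partial\Omega_j$, and $\tilde\xi=\xi_0$
otherwise.
\end{itemize}
The same is true for $\Psi_{j,k}^{-1}$.
\end{lem}

\begin{proof}
The map $\xi\mapsto-\xi$ conjugates $\Psi_{j,k}$ to its inverse, so we consider
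only $\Psi_{j,k}$. Covectors over the complement of $\Omega_j$ are fixed. If
infinitely many $\rho_k$ are of this kind, (B) holds. So assume that all $\rho_k$
lie over one ball $\Omega$ of class $j$, of radius $\bar r$.

Write $c=c_{j,k}$, let $c'\le0$ be its radial derivative, and let $c(t)$ be its
value on the trajectory of $\rho_k$. The quantity
\[
\lambda_k=c(t)|\xi(t)|\in(0,|\rho_k|\,]
\]
is conserved, so the trajectory stays in $\Omega$. Let $e$ be the unit vector
dual to $\xi/|\xi|$. Hamilton's equations read $\dot x=ce$,
$\nabla_t\xi=-|\xi|\,\dd c$. For $\beta=\langle\nabla\vartheta,e\rangle$ they
give $\dot\vartheta=c\beta$ and
\begin{align}
\dot\beta&=c\,\nabla^2\vartheta(e,e)
+r|c'|\bigl(1-\langle\nabla r,e\rangle^2\bigr)\ \ge\ c/2,\label{eq:b1}\\
\frac{\dd}{\dd t}(\beta|\xi|)&=\bigl(c\,\nabla^2\vartheta(e,e)+r|c'|\bigr)|\xi|
\ \ge\ r|c'|\,\lambda_k .\label{eq:b2}
\end{align}
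We claim that
\begin{equation}\label{eq:min}
\min(c(0),c(s))\to0\qquad(k\to\infty).
\end{equation}
By \eqref{eq:b1}, $\beta$ increases, so $r$ has its maximum over $[0,s]$ at an
endpoint. If \eqref{eq:min} fails, there is therefore $\gamma\in(0,\frac12)$ such
that $c(t)\ge\gamma$ on $[0,s]$ along a subsequence. Since $|\beta|\le\bar r$,
inequality \eqref{eq:b1} shows that the time spent in $\{c\ge\frac12\}$ is at
most $8\bar r<16\delta$. Since $|\beta||\xi|\le\bar r\lambda_k/\gamma$,
inequality \eqref{eq:b2} gives $\int_0^sr|c'|\dt\le2\bar r/\gamma$. On
$\{\gamma\le c\le\frac12\}$ the function $r|c'|$ is at least a positive constant
times $k$, so the time spent there is $O(1/k)$. This contradicts $s\ge17\delta$
and proves \eqref{eq:min}.

Next let $\Theta$ be any infinitesimal rotation in normal coordinates about the
centre of $\Omega$. These fields are smooth on $\overline\Omega$ and span the
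tangent spaces of $\partial\Omega$. Since $\Theta c=0$,
\begin{equation}\label{eq:rot}
\frac{\dd}{\dd t}\langle\Theta,\xi\rangle
=c\,\langle\nabla_e\Theta,\xi\rangle=O(\lambda_k),
\end{equation}
uniformly in $k$.

Suppose $|\tilde\rho_k|\to\infty$ along a subsequence. Then
$c(s)=\lambda_k/|\tilde\rho_k|\to0$, so the endpoints approach $\partial\Omega$.
By \eqref{eq:rot} each $\langle\Theta,\tilde\rho_k\rangle$ is bounded. So every
limit of $\tilde\rho_k/|\tilde\rho_k|$ is conormal to $\partial\Omega$. This is
(A).

Otherwise $\tilde\rho_k$ is bounded. Then
$\lambda_k=c(0)|\rho_k|=c(s)|\tilde\rho_k|\to0$ by \eqref{eq:min}. Thus
$c(0)\to0$ and $x\in\partial\Omega$. By \eqref{eq:rot},
$\langle\Theta,\xi(t)\rangle\to\langle\Theta(x),\xi_0\rangle$ uniformly on
$[0,s]$. For some $\Theta$ this limit is nonzero, because $\xi_0$ is not
conormal. Hence $|\xi(t)|$ is bounded away from zero, and
$|\dot x|=\lambda_k/|\xi(t)|\to0$ uniformly. So every limit of $\tilde\rho_k$
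lies over $x$ and agrees with $\xi_0$ on $T_x\partial\Omega$. This is (B).
\end{proof}

\emph{All stages.} Put $\Phi_k=\Psi_{N,k}\circ\dots\circ\Psi_{1,k}$.

\begin{lem}\label{l:all}
If unit covectors $\rho_k$ converge to $\rho\notin L$ along a sequence
$k\to\infty$, then $|\Phi_k\rho_k|\to\infty$ and $|\Phi_k^{-1}\rho_k|\to\infty$.
\end{lem}

\begin{proof}
It suffices to prove this along a further subsequence of any given subsequence.
The maps are homogeneous, so we normalize the covector after each stage and
record the factor by which its length was multiplied.

We show by induction that before stage $j$ the normalized covectors converge to
some $(x,\xi_0)$ with $\xi_0\notin E_j(x)$. For $j=1$ this is the hypothesis.
Given it for $j$, Lemma~\ref{l:stage} applies. In case (A) the factor tends to
infinity, and $\nu_j(\tilde x)\notin E_{j+1}(\tilde x)$ by (B3). In case (B) we
have $\tilde\xi-\xi_0\in E_j(x)$, so
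$\tilde\xi\notin E_j(x)\supset E_{j+1}(x)$. In particular $\tilde\xi\ne0$, and
the factor has a positive limit. This completes the induction.

If (B) occurred at every stage, the limiting base point would never change and
would lie in no $\Omega_j$, contrary to (B1). So at least one factor tends to
infinity and none tends to zero. For $\Phi_k^{-1}$, number the classes in the
opposite order. This does not change $L$.
\end{proof}

\emph{The speed.}
Fix $t_0>0$ with $t_0+Ns<\varepsilon$. Let $c_k(t,x)=c_{j,k}(x)$ for
$t_0+(j-1)s\le t<t_0+js$, $1\le j\le N$, and let $c_k=1$ on the rest of
$[0,\omega)$. Its period map is $\psi_k=G^{\tau-t_0}\Phi_kG^{t_0}$. As $G^t$
preserves lengths,
\[
|\psi_k\rho|=|\Phi_kG^{t_0}\rho|,\qquad
|\psi_k^{-1}\rho|=|\Phi_k^{-1}G^{t_0-\tau}\rho| .
\]
We claim that
\begin{equation}\label{eq:inf}
\min_{|\rho|=1}\max\bigl(|\psi_k\rho|,|\psi_k^{-1}\rho|\bigr)\to\infty .
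\end{equation}
Otherwise both lengths are bounded along a sequence of unit covectors
$\rho_k\to\rho$. By Lemma~\ref{l:all}, both $G^{t_0}\rho$ and $G^{t_0-\tau}\rho$
belong to $L$. This contradicts $G^\tau L\cap L=\varnothing$.

Fix $k$ for which the left side of \eqref{eq:inf} is at least $5$. Mollify the
periodic extension of $c_k$ in $t$ at scale $\gamma$, call the result
$c_k^\gamma$, and put $c=\gamma+(1-\gamma)c_k^\gamma$. For small $\gamma>0$ this
function is smooth, takes values in $(0,1]$, and equals $1$ on
$[\varepsilon,\omega]$. As $\gamma\to0$ it stays bounded in
$L_\infty(0,\omega;C^2(X))$ and tends to $c_k$ in $L_1(0,\omega;C^2(X))$. By
Gronwall's inequality its period map and the inverse map tend to $\psi_k^{\pm1}$
uniformly on unit covectors. So \eqref{eq:gain} holds for small $\gamma$.

\emph{Conclusion.}
At multiples of $\omega$ we have $\lambda=|\xi|$. For $R_1=0$, relations
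\eqref{eq:action} and \eqref{eq:gain} give
$\max(|z(\omega)|,|z(-\omega)|)\ge2|z(0)|$ for every solution of \eqref{eq:ray}
on every ray. By \eqref{eq:action} and continuous dependence of the rays, this
holds with $3/2$ in place of $2$ when $a$ is $C^2$-close to $c^2g^{-1}$ and $R_1$
is uniformly small. Applied to the shifts of a bounded solution, it gives
\[
\sup_j|z(j\omega)|\ge\tfrac32\sup_j|z(j\omega)|,
\]
so $z=0$. Lemmas~\ref{l:unb} and~\ref{l:dual} now yield Theorem~\ref{t:2} and
Corollary~\ref{c:1}. \qed

\section*{Proofs of Corollaries~\ref{c:2} and~\ref{c:3}}

\begin{proof}[Proof of Corollary~\ref{c:2}]
The elements of $\N\oD$ are continuous in $t$ with values in $L_2(X)$. Consider
the functionals $u\mapsto\int_X(h_0,u(t))\,\dd x$, where $t\in(0,\omega)$ and
$h_0$ is smooth and supported in a ball of radius $\varepsilon$. They separate
the points of the finite-dimensional space $\N\oD$. So finitely many of them,
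given by pairs $(t_i,h_i)$, form a basis of its dual. By continuity the $t_i$ may
be taken distinct. Put $h=\sum_i\chi_i(t)h_i(x)$, where the
$\chi_i\in C_0^\infty(0,\omega)$ have disjoint supports and $\chi_i(t_i)=1$. Then
$\N\oD\cap\N\oH=\{0\}$, so $\mof=\WW$ and $\Pi=I$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:3}]
Reflect the box in its faces to obtain a flat torus made of $2^d$ copies. Suppose
that the speed of Theorem~\ref{t:2} on this torus can be chosen invariant under
the reflections. Odd extension then commutes with $\oD$, since the odd part of a
test function vanishes on the faces. It would turn a singular sequence for the
Dirichlet problem into one on the torus. So there is none, and
Lemma~\ref{l:dual} and the preceding proof apply. It remains to find balls
satisfying (B1)--(B3) with each class invariant under the reflections.

Let $\delta$ be less than a tenth of the shortest side, and put
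$\delta_l=\delta(10d)^{-l}$. Call a point of the closed box
\emph{$l$-admissible} if its distance to each face is either zero or greater than
$3\delta_l$. Any point $x$ of the box lies within $3\delta$ of at most $d$ faces.
So for some $l\in\{0,\dots,d\}$ none of its distances to the faces belongs to
$(3\delta_{l+1},3\delta_l]$. Projecting $x$ onto the faces within $3\delta_{l+1}$
moves it by less than $\delta_l/2$ and gives an $l$-admissible point.

For each $l\le d$ take a maximal $(\delta_l/2)$-separated set of $l$-admissible
points as centres, with radii in $(\delta_l,2\delta_l)$. These balls cover the
closed box. As before, they satisfy (B2) with $N$ depending only on $d$, and (B3)
for almost all radii. Add their reflected images, keeping the classes. Each
closed ball meets only faces that contain its centre, so an image that meets the
closed box is one of the original balls. Every point of the torus can be
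reflected into the closed box. Hence (B1)--(B3) hold for the enlarged family.
\end{proof}

\end{document}
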